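\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Condition}{Condition}[section]
\newtheorem{Integrator}{Integrator}
\newtheorem{Remark}{Remark}[section]
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Critical timesteps and spurious limits of a symplectic integrator
for slowly varying quadratic stiff potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which curves the frozen-frequency integrator of Tao, Owhadi and Marsden can converge to when the timestep $H$ and the stiffness parameter $\epsilon$ both tend to zero. An explicit example shows that the method is not uniformly convergent on positions, contrary to the theorem stated for it. For one fast degree of freedom, with an analytic non-constant frequency $\omega$ and no soft force at its rest position, we prove that
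(i) the limits with positive action $I$ are exactly the curves obtained by replacing conservation of $I$ with $|\dot I|\le I|\dot\omega|/\omega$;
(ii) the method converges when $H=o(\epsilon^{1/4})$, and explicit conditions on the orbit make the worst-case critical timestep $\epsilon^{1/4}$, $\epsilon^{1/6}$ or $\epsilon^{1/8}$;
(iii) for random initial data with a density, the limit $\epsilon\to0$ at fixed $H$ is a Markov chain, whose error has order exactly $H^{1/2}$.
For any number of simple analytic frequencies that are non-constant and have non-constant sums and differences, we prove convergence in probability for such data when $H=o(\epsilon^{1/8})$.
\end{abstract}

\section{Introduction}

This paper concerns the integration, with coarse steps, of the Hamiltonian system
\begin{equation}\label{ODE}
\left\{\begin{array}{ll}
\dot q=p, & \dot p=-\partial_qV(q,x)-\tfrac12\epsilon^{-1}x^T\nabla K(q)\,x,\\[2pt]
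\dot x=y, & \dot y=-\partial_xV(q,x)-\epsilon^{-1}K(q)\,x,
\end{array}\right.
\end{equation}
where $q,p\in\R^{d_s}$ are slow, $x,y\in\R^{d_f}$ are fast, and the energy is bounded as $\epsilon\to0$. Tao, Owhadi and Marsden \cite{TOM} proposed to drift $q$, to kick with the soft force, and then to solve the stiff part over the whole step $H$ with $q$ frozen. The method is explicit and symplectic, and the last substep reduces to matrix exponentials. Their Theorem 3.2 states that the error on positions is at most $CH$, with $C$ independent of $\epsilon$.

That theorem is false, as Section \ref{secCounter} shows by a short computation. The method nevertheless does well in the experiments of \cite{TOM}. We therefore ask what it converges to, and how large $H$ may be before the answer stops being the solution of \eqref{ODE}.

The mechanism is simplest when $d_f=1$ and $\partial_xV(q,0)=0$, which we call the scalar case. Let $\omega=\sqrt K$. The exact flow nearly conserves the action $I$ of the fast oscillator. The method moves $\omega$ in jumps, and each jump changes $I$ by about $HI(\dot\omega/\omega)\cos2\theta$, where $\theta$ is the fast phase. The phase is a sum of frequencies, the frequency depends on $q$, and $q$ is accelerated by $I$. Closing this loop gives, formally, an equation of \emph{fourth} order,
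\begin{equation}\label{loop}
\Delta^4\theta\approx\frac{H^4}{\sqrt\epsilon}\,\big(A+B\cos2\theta\big)\pmod{2\pi},
\end{equation}
where $\Delta$ is the forward difference and $A,B$ are explicit functions of $(q,p,I)$. The method is accurate when $\cos2\theta$ averages out. It fails when $\theta$ is locked by \eqref{loop}.

Our results make this precise. In the scalar case the method converges when $H=o(\epsilon^{1/4})$. Theorem \ref{thmCritical} gives conditions on $A$, $B$ and $\ddot\omega$ along an orbit under which the critical timestep is exactly $\epsilon^{1/4}$, $\epsilon^{1/6}$ or $\epsilon^{1/8}$. Above the critical step, suitable initial data that converge to a point of the orbit produce an error that does not tend to zero. If $\omega$ is also analytic and non-constant, the possible limits with $I>0$ are precisely the solutions of a differential inclusion (Theorem \ref{thmFunnel}). It allows the oscillator to gain or lose energy like a pumped swing.

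Random initial data behave much better. Suppose that they have a density and that the frequencies are simple and analytic, with no frequency, sum or difference constant. The method then converges in probability if $H=o(\epsilon^{1/8})$, for any $d_f$ and any smooth $V$. In the scalar case it also does so if $H\gg\epsilon^{1/8}$ (Theorem \ref{thmProb}). First order accuracy is still lost: in the scalar case, letting $\epsilon\to0$ at fixed $H$ gives a Markov chain with an error of order exactly $\sqrt H$ (Theorem \ref{thmHalf}).

We analyze the method with exact matrix exponentials. We do not settle convergence in probability when $H$ is comparable to $\epsilon^{1/8}$, and we do not list all the limits that occur between $\epsilon^{1/4}$ and $\epsilon^{1/8}$.

\section{The method and its limit curves}

\subsection{Adiabatic variables}

We write
\[
\delta=\sqrt\epsilon,\qquad \kappa=H^4/\delta,\qquad N=\lfloor T/H\rfloor,
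\]
where $T$ is a fixed final time. Unless $H$ is said to be fixed, $(H,\epsilon)$ runs through a sequence that tends to $(0,0)$, and $a\gg b$ means $a/b\to\infty$ along it. The first condition below is always in force. The other two are assumed only where stated.

\begin{Condition}\label{cSimple}
$V$ and $K$ are smooth, and $K(q)$ is symmetric with simple positive eigenvalues $\omega_1(q)^2<\dots<\omega_{d_f}(q)^2$. We let $\mathcal N$ be the set of functions $\omega_j$, $\omega_j+\omega_l$ and, for $j\ne l$, $\omega_j-\omega_l$. None of them vanishes.
\end{Condition}

\begin{Condition}[Scalar case]\label{cScalar}
$d_f=1$ and $\partial_xV(q,0)=0$. We then write $\omega=\omega_1$.
\end{Condition}

\begin{Condition}\label{cAnalytic}
Every $\nu\in\mathcal N$ is real analytic and non-constant.
\end{Condition}

\begin{Integrator}[\cite{TOM}]
Set $q_{k+1}=q_k+Hp_k$. Subtract $H\nabla V(q_{k+1},x_k)$ from $(p_k,y_k)$. Then solve
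\[
\dot x=y,\qquad \dot y=-\epsilon^{-1}K(q_{k+1})x,\qquad
\dot p=-\tfrac12\epsilon^{-1}x^T\nabla K(q_{k+1})x
\]
for a time $H$ to obtain $(x_{k+1},y_{k+1},p_{k+1})$.
\end{Integrator}

Write $K=Q\Omega^2Q^T$ with $Q(q)$ smooth and orthogonal and $\Omega=\operatorname{diag}(\omega_j)$. Put $\Lambda=\Omega^{1/2}Q^T$ and
\[
z=\delta^{-1}\Lambda(q)x+i\Lambda(q)^{-T}y,\qquad I_j=\tfrac12|z_j|^2,\qquad
Z=(q,p,z),\qquad X=(q,p,I).
\]
The fast energy is $\sum_j\omega_jI_j$. Constants in $\mathcal O(\cdot)$ are uniform for $Z$ in bounded sets. The \emph{homogenized system} is
\begin{equation}\label{hom}
\dot q=p,\qquad \dot p=F(q,I):=-\partial_qV(q,0)-\sum_jI_j\nabla\omega_j(q),\qquad \dot I=0 .
\end{equation}
We denote its solutions by $\bar X=(\bar q,\bar p,\bar I)$, and differentiation along them by $\cL=p\cdot\nabla_q+F\cdot\nabla_p$.

Below, $m$ ranges over the monomials $z_j$, $z_jz_l$ and, for $j\neq l$, $z_j\bar z_l$. The corresponding element of $\mathcal N$ is denoted by $\nu_m$.

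\begin{lemma}\label{lStep}
The map $Z_k\mapsto Z_{k+1}$ preserves Lebesgue measure, and $\Delta X_k=\mathcal O(H)$. There are smooth vector-valued functions $\gamma_m$ and $R$ such that
\begin{align}
m(z_{k+1})&=e^{-iH\nu_m(q_{k+1})/\delta}\big(m(z_k)+\mathcal O(H)\big),\label{mono}\\
\Delta I_k&=H\Re\sum_m\gamma_m(q_k,p_k)\,m(z_k)+\mathcal O(H^2+H\delta),\label{dI}\\
\Delta p_k&=HF(q_{k+1},I_{k+1})-\delta\,\Delta\big[R(q_k,z_k)\big]+\mathcal O(H\delta).\label{dp}
\end{align}
\end{lemma}

\begin{proof}
Each substep is a Hamiltonian flow, and $(q,p,x,y)\mapsto Z$ has constant Jacobian. This proves the first claim. After the drift and the kick, $z_k$ has become
\begin{equation}\label{zprime}
z_k'=\Lambda(q_{k+1})\Lambda(q_k)^{-1}\Re z_k
+i\Lambda(q_{k+1})^{-T}\big(\Lambda(q_k)^T\Im z_k-H\partial_xV(q_{k+1},x_k)\big),
\end{equation}
and the last substep gives $z_{k+1}=e^{-iH\Omega(q_{k+1})/\delta}z_k'$. With $S=(p\cdot\nabla\Lambda)\Lambda^{-1}$, and everything on the right evaluated at step $k$,
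\[
z_k'=z+H\Big(\tfrac12(S-S^T)z+\tfrac12(S+S^T)\bar z-i\Lambda^{-T}\partial_xV(q,0)\Big)+\mathcal O(H^2+H\delta).
\]
This gives \eqref{mono}. It also gives \eqref{dI}, because $S-S^T$ has zero diagonal.

In the last substep, $-\dot p=\frac12(\Re z)^T\Lambda^{-T}\nabla K\Lambda^{-1}\Re z$. This is bounded, so $\Delta p_k=\mathcal O(H)$. The diagonal entries of $\Lambda^{-T}\nabla K\Lambda^{-1}$ are $2\nabla\omega_j$. Hence $-\dot p$ is $\sum_jI_j\nabla\omega_j$ plus the real part of a combination of the quadratic monomials $m$. Each of these satisfies $m=(i\delta/\nu_m)\dot m$. So for a smooth $R$,
\begin{equation}\label{pexact}
\Delta p_k=-H\partial_qV(q_{k+1},x_k)-H\sum_jI_{k+1,j}\nabla\omega_j(q_{k+1})
-\delta\big[R(q_{k+1},z_{k+1})-R(q_{k+1},z_k')\big].
\end{equation}
Since $x_k=\mathcal O(\delta)$ and $R(q_{k+1},z'_k)=R(q_k,z_k)+\mathcal O(H)$, \eqref{dp} follows.
\end{proof}

\subsection{The scalar case}

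Assume Condition \ref{cScalar}, and write $z=\sqrt{2I}\,e^{-i\theta}$ with $\theta\in\T=\R/2\pi\Z$. On compact subsets of $\{I>0\}$ and for small $\delta$, \eqref{zprime} and \eqref{pexact} take the form
\begin{equation}\label{slow}
\left\{\begin{array}{rcl}
q_{k+1}&=&q_k+Hp_k,\\
I_{k+1}&=&I_k+Ha(X_k,\theta_k),\\
p_{k+1}&=&p_k+HF(q_{k+1},I_{k+1})+\delta\,e(X_k,\theta_k,\theta_{k+1}),
\end{array}\right.
\end{equation}
\begin{equation}\label{phase}
\theta_{k+1}=\theta_k+Hb(X_k,\theta_k)+\frac H\delta\,\omega(q_{k+1})\pmod{2\pi}.
\end{equation}
The functions $a,b,e$ also depend on $H$ and $\delta$. They are periodic in the angles and smooth in all their arguments, up to $H=0$ and $\delta=0$. At $\delta=0$, \eqref{slow} is the map $\Phi_\theta:X\mapsto X^+$ given by
\begin{equation}\label{Phi}
q^+=q+Hp,\qquad
I^+=I\Big(\frac{\omega(q^+)}{\omega(q)}\cos^2\theta+\frac{\omega(q)}{\omega(q^+)}\sin^2\theta\Big),\qquad
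p^+=p+HF(q^+,I^+).
\end{equation}
This is a diffeomorphism of $\{I>0\}$, since $p$, $q$ and $I$ can be recovered from $X^+$ in that order. Moreover
\begin{equation}\label{aexp}
a=I\,\frac{\cL\omega}{\omega}\cos2\theta+\mathcal O(H+\delta).
\end{equation}
The three functions that govern the scalar case are
\[
G=\cL^2\omega,\qquad A=\cL^3\omega,\qquad
B=\partial_IG\cdot I\,\frac{\cL\omega}{\omega}=-I|\nabla\omega|^2\,\frac{\cL\omega}{\omega}.
\]
Note that $B=0$ if and only if $I\,\cL\omega=0$.

\begin{lemma}\label{lDiff}
Let $w_k=\nu(q_k)$ with $\nu\in\mathcal N$. Along bounded numerical solutions,
\[
\Delta w_k=H\big(\cL\nu(X_k)+\mathcal O(H)\big),\qquad
\Delta^2w_k=H^2\big(\cL^2\nu(X_k)+\mathcal O(H+\delta/H)\big).
\]
In the scalar case, with $\nu=\omega$ and $I$ bounded away from zero,
\begin{equation}\label{third}
\Delta^3w_{k-1}=H^3\big(A(X_k)+B(X_k)\cos2\theta_k+\mathcal O(H+\delta/H^2)\big).
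\end{equation}
In that case all three formulas hold for solutions of \eqref{slow} with arbitrary angles $\theta_k$.
\end{lemma}

\begin{proof}
We have $\Delta w_k=Hg_1(q_k,p_k;H)$, where $g_1$ is smooth and equals $\cL\nu$ at $H=0$. Since $\Delta p_k=HF(q_k+Hp_k,I_{k+1})+\mathcal O(\delta)$,
\[
\Delta^2w_k=H^2g_2(q_k,p_k,I_{k+1};H)+\mathcal O(H\delta),
\]
where $g_2$ is smooth and equals $\cL^2\nu$ at $H=0$. Take one more difference. The increments of $q$ and $p$ contribute $H^3A$. By \eqref{aexp}, the increment $I_{k+1}-I_k$ contributes $H^3B\cos2\theta_k$. The remainder is $\mathcal O(H^4+H\delta)$.
\end{proof}

\subsection{Limit curves}

We interpolate $X_k$ linearly between the times $kH$. A \emph{limit curve} is a uniform limit of such numerical solutions, whose initial data may depend on $(H,\epsilon)$. Let $\Gamma=\bar X([0,T])$ be a homogenized orbit. We say that the integrator \emph{tracks} $\Gamma$ if, for every $t_0\in[0,T)$, all numerical solutions with $X_0\to\bar X(t_0)$ converge to $\bar X(t_0+\cdot)$ uniformly on $[0,T-t_0]$.

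\begin{lemma}\label{lLimit}
Limit curves are Lipschitz and satisfy $\dot q=p$, $\dot p=F(q,I)$. In the scalar case they solve, for almost every $t$,
\begin{equation}\label{incl}
\dot q=p,\qquad \dot p=F(q,I),\qquad |\dot I|\le I\,\frac{|\cL\omega|}{\omega}.
\end{equation}
Suppose that $I$ is constant on every limit curve contained in some neighbourhood of $\Gamma$, along any subsequence and on any time interval. Then the integrator tracks $\Gamma$.
\end{lemma}

\begin{proof}
Sum \eqref{dp}, in which the terms $\delta R$ telescope, and pass to the limit. In the scalar case \eqref{dI} reads $\Delta I_k=H(\cL\omega/2\omega)\Re z_k^2+\mathcal O(H^2+H\delta)$, which gives \eqref{incl}.

For the last claim, fix a small $\rho>0$ and stop each numerical solution when its distance from $\bar X(t_0+\cdot)$ reaches $\rho$. Suppose that this happens along a subsequence. The stopped solutions are equi-Lipschitz, so a further subsequence converges, together with its stopping times. Up to the limiting stopping time, the limit has constant $I$ and therefore equals $\bar X(t_0+\cdot)$. It is also at distance $\rho$ from it at that time, a contradiction.
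\end{proof}

\section{Analysis}

\subsection{Convergence for all initial data}

The first lemma is a qualitative form of van der Corput's derivative test \cite{GK}. It needs no smooth interpolation of the phase. This matters because the right-hand side of \eqref{third} is not slowly varying.

\begin{lemma}\label{lWeyl}
Let $r\ge2$ and $0<c<C$ be fixed. Let $\lambda\to0$ with $n\lambda$ bounded away from zero. Suppose that real sequences $f_k$ satisfy $c\lambda\le\Delta^rf_k\le C\lambda$ for $0\le k<n$, or that $-f_k$ do. Then $n^{-1}\sum_{k<n}e^{if_k}\to0$.
\end{lemma}

\begin{proof}
Let $W_M(\alpha)$ be the supremum of $|M^{-1}\sum_{j<M}e^{iP(j)}|$ over real polynomials $P$ of degree at most $r-1$ with $\Delta^{r-1}P=\alpha$. This function is Lipschitz and $2\pi$-periodic. By Weyl's theorem, whose proof by differencing is uniform in the lower coefficients, $W_M(\alpha)\to0$ as $M\to\infty$ when $\alpha/2\pi$ is irrational. Hence $\int_0^{2\pi}W_M\to0$.

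Fix $M$ and put $\alpha_k=\Delta^{r-1}f_k$. By Newton's formula, $j\mapsto f_{k+j}$ agrees for $j<M$, up to $\mathcal O(\lambda M^r)$, with a polynomial as above with $\alpha=\alpha_k$. Averaging over blocks,
\[
\Big|\frac1n\sum_{k<n}e^{if_k}\Big|\le\frac1n\sum_{k<n}W_M(\alpha_k)+o(1).
\]
The $\alpha_k$ increase by steps between $c\lambda$ and $C\lambda$. Comparison with a Riemann sum bounds the right-hand side by
\[
\frac1{cn\lambda}\Big(\frac{Cn\lambda}{2\pi}+1\Big)\int_0^{2\pi}W_M+o(1).
\]
Now let $M\to\infty$.
\end{proof}

We say that the sequence $(H,\epsilon)$ has \emph{type} $r$ if $H^r/\delta\to0$ and, when $r\geq2$, $H^{r-1}/\delta$ is bounded away from zero. If $H^s/\delta\to0$, then every subsequence has a further subsequence of some type $r\le s$.

\begin{lemma}\label{lConst}
Let $X$ be a limit curve along a sequence of type $r$. Then $I$ is constant on a compact time interval $J$ in each of the following cases:
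\begin{enumerate}
\item $r=1$;
\item $r\in\{2,3\}$, and $\cL^{r-1}\nu(X(t))\ne0$ on $J$ for every $\nu\in\mathcal N$;
\item $r=4$, Condition \ref{cScalar} holds, and $|A|>|B|$ and $I>0$ along $X$ on $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{dI}, it suffices to show that $H\sum\gamma_m(q_k,p_k)m(z_k)\to0$ for each $m$, the sum being over $kH$ in any subinterval of $J$. Write $\nu=\nu_m$.

If $r=1$, then \eqref{mono} gives
\[
Hm(z_k)=\frac{i\delta}{\nu(q_{k+1})}\,\Delta m(z_k)+\mathcal O(H^2/\delta+H\delta).
\]
Summation by parts shows that the sum is $\mathcal O(\delta+H/\delta)$.

If $r\ge2$, put $\varphi_k=(H/\delta)\sum_{j=1}^k\nu(q_j)$. By \eqref{mono}, the sequence $\gamma_m(q_k,p_k)m(z_k)e^{i\varphi_k}$ is bounded and has increments $\mathcal O(H)$. After cutting the interval into short pieces, it therefore suffices to prove that $H\sum e^{-i\varphi_k}\to0$ on every subinterval.

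We have $\Delta^r\varphi_k=(H/\delta)\Delta^{r-1}w_{k+1}$. The remainders in Lemma \ref{lDiff} tend to zero, because $\delta=\mathcal O(H^{r-1})$. So $\Delta^r\varphi_k$ has constant sign and is comparable to $\lambda=H^r/\delta$. For $r=4$ this uses $\nu\in\{\omega,2\omega\}$ and $|A|>|B|$. The number $n$ of terms is comparable to $1/H$, so $n\lambda$ is bounded away from zero. Lemma \ref{lWeyl} applies.
\end{proof}

\begin{theorem}\label{thmMatrix}
For any $d_f$, the integrator tracks a homogenized orbit $\Gamma$ in each of the following cases:
\begin{enumerate}
\item $H=o(\epsilon^{1/2})$;
\item $H=o(\epsilon^{1/4})$, and for each $\nu\in\mathcal N$ the functions $\cL\nu$ and $\cL^2\nu$ have no common zero on $\Gamma$;
\item $H=o(\epsilon^{1/6})$, and for each $\nu\in\mathcal N$ the function $\cL^2\nu$ has no zero on $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypotheses persist in a neighbourhood of $\Gamma$. On a limit curve in that neighbourhood, $\cL\nu(X(t))$ is $C^1$ with derivative $\cL^2\nu(X(t))$. In cases 2 and 3 it therefore has finitely many zeros. Pass to a subsequence of some type, apply Lemma \ref{lConst} between these zeros, and conclude by Lemma \ref{lLimit}.
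\end{proof}

\begin{Remark}\label{remExact}
For fixed $\epsilon$, the integrator converges to the exact flow as $H\to0$. Letting $H$ tend to zero fast enough in case 1 recovers the classical fact \cite{RU,Ta,Bo} that exact solutions of \eqref{ODE} with $X(0)\to\bar X(0)$ converge to $\bar X$. Hence convergence to $\bar X$ is the same as convergence to zero of the error in $X$.
\end{Remark}

\subsection{Locked phases and critical timesteps}

To construct wrong limits, we prescribe the phases approximately and correct them with a fixed point theorem. Let $Df_k=f_{k+1}-2f_k+f_{k-1}$, and let $\|\cdot\|$ denote the norm of $\ell^\infty(\Z)$ and the associated operator norm.

\begin{lemma}\label{lRes}
For $\mu>0$ the operator $\cR=(D^2+\mu^2)^{-1}$ exists. With an absolute constant $C$,
\[
\mu^2\|\cR\|\le C,\qquad \mu\|D\cR\|\le C,\qquad \|D^2\cR\|\le C,\qquad
\limsup_{\mu\to\infty}\mu^2\|\cR\|\le1 .
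\]
\end{lemma}

\begin{proof}
Let $\xi+\xi^{-1}=2+i\mu$ with $|\xi|<1$. Then $(D-i\mu)^{-1}$ is convolution with $\xi^{|k|}/(\xi-\xi^{-1})$, and its norm is
\[
\frac{1+|\xi|}{(1-|\xi|)\,|\xi-\xi^{-1}|}.
\]
As $\mu\to0$ we have $\xi=1-e^{i\pi/4}\sqrt\mu+\mathcal O(\mu)$, and as $\mu\to\infty$ we have $|\xi|\sim1/\mu$. So $\mu$ times this norm is bounded, and tends to $1$ at infinity. The same holds for $(D+i\mu)^{-1}$. Finally, $\cR$ is the product of these two inverses, $D\cR$ is their average, and $D^2\cR=1-\mu^2\cR$.
\end{proof}

\begin{lemma}\label{lSteer}
Assume Condition \ref{cScalar}. Let $X^*=(q^*,p^*,I^*)$ be a $C^2$ solution of \eqref{incl} on $[0,T]$ with strict inequality at all times, and put $g(t)=\frac{d^3}{dt^3}\omega(q^*(t))$.
\begin{enumerate}
\item If $\kappa\to\infty$, then $X^*$ is a limit curve.
\item Suppose that $g\equiv0$, that $H^2/\delta\to\infty$, and that either $H^3/\delta\to\infty$ or $G(X^*(0))=0$. Then the restriction of $X^*$ to a short enough interval $[0,T']$ is a limit curve.
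\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $\delta/H^2\to0$, and so $H/\sqrt\kappa\to0$. All $o(1)$ terms below are uniform in the unknowns.

\emph{Prescribed phases.} Along $X^*$ we have $g=A+\partial_IG\,\dot I^*$, and hence $|g-A|<|B|$. For $(X,v)$ near the curve $(X^*(t),g(t))$, define
\[
\Psi(X,v)=\tfrac12\operatorname{sign}(B)\arccos\frac{v-A}{B}.
\]
Then $A+B\cos2\Psi=v$ and $B\sin2\Psi>0$. The curve $X^*$ solves the differential equation
\begin{equation}\label{feedback}
\dot q=p,\qquad\dot p=F,\qquad \dot I=I\,\frac{\cL\omega}{\omega}\cos2\Psi(X,g(t)).
\end{equation}
Choose $c_+>c_->0$ such that $c_-<2B\sin2\Psi<c_+$ along the curve. In case 2, shortening $T$ allows $c_-/c_+$ to be as close to $1$ as we wish. Put $\mu^2=\kappa c_+$. By Lemma \ref{lRes}, in both cases we may assume that, far enough along the sequence,
\begin{equation}\label{contr}
\mu^2\|\cR\|\,(1-c_-/c_+)\le c_0<1 .
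\end{equation}

The map $X\mapsto(\omega,\cL\omega,\cL^2\omega)$ is a submersion at $X^*(0)$. Indeed, its Jacobian is block triangular with diagonal blocks $\nabla\omega$, $\nabla\omega$ and $-|\nabla\omega|^2$. So for small $\sigma\in\R^3$ there is a smooth family $X_0(\sigma)$, with $X_0(0)=X^*(0)$, such that
\[
\cL^j\omega(X_0(\sigma))=\cL^j\omega(X^*(0))+\sigma_j,\qquad j=0,1,2 .
\]
The unknowns are $\sigma$ and $u=(u_0,\dots,u_N)$, with $\max(|\sigma|,\|u\|)\le\rho$ for a small fixed $\rho$. Set $X_{-1}=X_0=X_0(\sigma)$ and
\[
\psi_k=\Psi(X_{k-1},g(kH)),\qquad\theta_k=\psi_k+u_k,
\]
and generate $X_1,\dots,X_N$ by \eqref{slow}. This recursion is explicit. By \eqref{aexp}, it discretizes \eqref{feedback} with local error $\mathcal O(H\|u\|+H^2+\delta)$. Gronwall's inequality shows that it is well defined and that
\begin{equation}\label{shadow}
\max_k|X_k-X^*(kH)|\le C\big(|\sigma|+\|u\|+H+\delta/H\big).
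\end{equation}
With $b_k=b(X_k,\theta_k)$ and $w_k=\omega(q_k)$, the defect in \eqref{phase} is
\[
d_k=\Delta\theta_k-Hb_k-\frac H\delta w_{k+1},\qquad 0\le k<N .
\]
We obtain a numerical solution if $d_0$, $\Delta d_0$, $\Delta^2d_0$ and all the $\Delta^3d_k$ belong to $2\pi\Z$.

\emph{The third differences.} Put $\zeta_k=D\psi_k-H(b_k-b_{k-1})$ for $1\le k\le N-1$, and $\zeta_k=0$ otherwise. Then $\|\zeta\|=\mathcal O(H)$, and
\begin{equation}\label{firstd}
\Delta d_{k-1}=Du_k+\zeta_k-\frac H\delta\Delta w_k,\qquad 1\le k\le N-1 .
\end{equation}
If $\rho$ is small, the mean value theorem gives
\[
A(X_k)+B(X_k)\cos2\theta_k=g(kH)-c_ku_k+\mathcal O(H),\qquad c_k\in[c_-,c_+].
\]
Let $l_k$ be an integer nearest to $\kappa g(kH)/2\pi$. In both cases $2\pi l_k/\kappa=g(kH)+o(1)$. Define $f_k$ for $2\le k\le N-2$ by
\begin{equation}\label{deff}
\Delta^3d_{k-2}+2\pi l_k=(D^2+\mu^2)u_k+D\zeta_k-\kappa f_k,
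\end{equation}
and put $f_k=0$ otherwise. Applying $D$ to \eqref{firstd} and using \eqref{third}, we find $f_k=(c_+-c_k)u_k+o(1)$ in that range. Now set
\[
\hat u=\cR(\kappa f-D\zeta).
\]
Lemma \ref{lRes}, \eqref{contr} and $H/\sqrt\kappa\to0$ yield
\begin{equation}\label{uhat}
\|\hat u\|\le c_0\|u\|+o(1),\qquad \|D\hat u\|\le C(\sqrt\kappa+H).
\end{equation}

\emph{The initial differences.} Put $\hat d_k=d_k+\Delta(\hat u-u)_k$. We claim that
\begin{equation}\label{init}
\frac{\delta}{H^{j+1}}\Delta^j\hat d_0=-\cL^j\omega(X_0(\sigma))+o(1),\qquad j=0,1,2 .
\end{equation}
By Lemma \ref{lDiff}, the terms containing $w$ give the right-hand side. For $j=0,1$ the other terms of $\Delta^j\hat d_0$ are bounded, and $\delta/H^2\to0$. For $j=2$ they are $\mathcal O(\sqrt\kappa+H)$, by \eqref{firstd} and \eqref{uhat}, and they are multiplied by $\delta/H^3=H/\kappa$. This proves \eqref{init}.

Choose integers $n_j$ with $2\pi n_j\delta/H^{j+1}\to\cL^j\omega(X^*(0))$. This is possible whenever $H^{j+1}/\delta\to\infty$. In the remaining case $j=2$ and $G(X^*(0))=0$, and we take $n_2=0$. Set
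\[
\hat\sigma_j=\sigma_j+\frac\delta{H^{j+1}}\big(\Delta^j\hat d_0+2\pi n_j\big).
\]
Then $\hat\sigma=o(1)$ by \eqref{init}.

\emph{The fixed point.} The map $(\sigma,u)\mapsto(\hat\sigma,(\hat u_0,\dots,\hat u_N))$ is continuous. Far enough along the sequence, it sends the ball of radius $\rho$ into itself. By Brouwer's theorem it has a fixed point. There $\hat d=d$, so $\Delta^jd_0=-2\pi n_j$, and \eqref{deff} gives $\Delta^3d_{k-2}=-2\pi l_k$. We have thus found a numerical solution. At the fixed point $\sigma=o(1)$ and $\|u\|\le c_0\|u\|+o(1)$, so by \eqref{shadow} this solution converges to $X^*$.
\end{proof}

The sets on which locking is possible are
\[
\mathcal C=\{B\ne0,\ |A|\le|B|\},\qquad \mathcal C_0=\mathcal C\cap\{G=0\}.
\]

\begin{theorem}\label{thmCritical}
Assume Condition \ref{cScalar}, and let $\Gamma=\bar X([0,T])$ be a homogenized orbit. Below, ``somewhere'' means at some point of $\bar X([0,T))$.
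\begin{enumerate}
\item The integrator tracks $\Gamma$ if $H=o(\epsilon^{1/4})$. It does not if $H\gg\epsilon^{1/4}$ and, somewhere, both $G=0$ and $0<|A|<|B|$.
\item It tracks $\Gamma$ if $H=o(\epsilon^{1/6})$ and $\Gamma$ misses the closure of $\mathcal C_0$. It does not if $H\gg\epsilon^{1/6}$ and $0<|A|<|B|$ somewhere.
\item It tracks $\Gamma$ if $H=o(\epsilon^{1/8})$ and $\Gamma$ misses the closure of $\mathcal C$. It does not if $H\gg\epsilon^{1/8}$ and $B\neq0$ somewhere.
\end{enumerate}
Each failure already occurs in the position $q$.
\end{theorem}

\begin{proof}
Let $X$ be a limit curve along a sequence of type $r\le4$. By \eqref{incl}, $\dot I=0$ almost everywhere on the set of times where $B=0$. With Lemma \ref{lConst}, this gives $\dot I=0$ almost everywhere if $r\le2$. If $r=4$, it gives $\dot I=0$ at almost every time spent outside $\mathcal C$.

If $r=3$, then $\dot I=0$ where $G\ne0$. The function $G(X(t))$ is Lipschitz, so its derivative $A+\partial_IG\,\dot I$ vanishes at almost every one of its zeros. At such times \eqref{incl} forces $|A|\le|B|$. Thus $\dot I=0$ at almost every time spent outside $\mathcal C_0$. Since $\mathcal C_0\subset\mathcal C$, the three positive statements follow from Lemma \ref{lLimit}.

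For the negative statements, start a curve $X^*$ at the given point, with $\dot q=p$ and $\dot p=F$. In parts 1 and 2 take $\dot I=A/|\nabla\omega|^2$. Then $g\equiv0$, and \eqref{incl} is strict for a short time because $|A|<|B|$. In part 3 take $\dot I=\frac12I\cL\omega/\omega$, so that $g=A+B/2$. By Lemma \ref{lSteer}, a short piece of $X^*$ is a limit curve. In each case $g(0)\ne A(X^*(0))$. Therefore $\omega(q^*(t))$ differs from its value on the homogenized solution for all small $t>0$.
\end{proof}

\subsection{Random phases and the set of all limits}

\begin{lemma}\label{lIndep}
Assume Conditions \ref{cScalar} and \ref{cAnalytic}. Let $\kappa\to\infty$, with $H$ either fixed or tending to zero. Let $Z_0$ have a fixed law with a density. For each $M$, the vector $(Z_0,\theta_1,\dots,\theta_M)$ converges in law to $(Z_0,U_1,\dots,U_M)$, where the $U_k$ are uniform on $\T$ and independent of each other and of $Z_0$.
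\end{lemma}

\begin{proof}
Let $H_*$ be the limit of $H$. In this proof $\Phi_\theta$ is the map \eqref{Phi} with step $H_*$, which is the identity if $H_*=0$.

A \emph{patch at $X^*$} is a $C^1$ family of initial states, indexed by $s\in[0,2\pi]^2$ and given for each $(H,\epsilon)$ of a subsequence, with the following properties. The first two phases are $\theta_0=s_1$ and $\theta_1=s_2$ modulo $2\pi$. Uniformly in $s$, we have $X_0(s)\to X^*$ and
\begin{equation}\label{patch}
\partial_sq_0=o(H^3),\qquad\partial_sp_0=o(H^2),\qquad\partial_sI_0=o(H).
\end{equation}
Call $X^*$ \emph{$M$-good} if, for every patch at $X^*$ and for uniformly distributed $s$, the vector $(\theta_0,\dots,\theta_M)$ converges in law to the uniform law on $\T^{M+1}$. Every point is $1$-good. We show by induction that almost every point of $\{I>0\}$ is $M$-good.

On a patch, \eqref{slow}, \eqref{patch} and $\delta=o(H^2)$ give
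\begin{equation}\label{derivs}
dq_1=o(H^3),\qquad dI_1=H\big(\partial_\theta a\,ds_1+o(1)\big),\qquad
dp_1=-H^2\big(\nabla\omega(q_1)\,\partial_\theta a\,ds_1+o(1)\big).
\end{equation}
Let $\Theta(s)=s_2+Hb(X_1,s_2)+(H/\delta)\,\omega(q_1+Hp_1)$, which is a real lift of $\theta_2$. Then
\begin{equation}\label{expand}
d\Theta=\kappa\big(\beta(X^*,s_1)\,ds_1+o(1)\big),
\end{equation}
where $\beta$ is the limit of $-\nabla\omega(q_2)\cdot\nabla\omega(q_1)\,\partial_\theta a$. If $H_*=0$, then $\beta=-2B\sin2s_1$. If $H_*>0$, then
\[
\beta=\frac{I_0}{H_*}\Big(\frac{\omega(q_1)}{\omega(q_0)}-\frac{\omega(q_0)}{\omega(q_1)}\Big)\,
\nabla\omega(q_1)\cdot\nabla\omega(q_2)\,\sin2s_1,
\]
evaluated at $X_0=X^*$ and $X_1=\Phi_{s_1}(X^*)$.

In both cases $\beta\ne0$ for almost every $(X^*,s_1)$. For $H_*=0$ this is immediate from Condition \ref{cAnalytic}. For $H_*>0$, the maps $X^*\mapsto(q_0,q_1,I_0)$ and $X^*\mapsto(q_1,q_2,I_1)$ are diffeomorphisms. Moreover $\omega(q)-\omega(q')$ and $\nabla\omega(q)\cdot\nabla\omega(q')$ are nonzero analytic functions of $(q,q')$.

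Suppose that almost every point is $M$-good. Each $\Phi_\theta$ is a diffeomorphism. So by Fubini's theorem, almost every $X^*$ has the property that, for almost every $s_1$, $\beta(X^*,s_1)\neq0$ and $\Phi_{s_1}(X^*)$ is $M$-good. Take a patch at such a point, and a compact interval $J$ on which $\beta(X^*,\cdot)\ne0$.

Cut $J\times[0,2\pi]$ along the curves $\Theta\in2\pi\Z$. By \eqref{expand}, they are graphs over $s_2$ with slope $o(1)$ and spacing $\mathcal O(1/\kappa)$. Outside an $o(1)$-neighbourhood of the ends of $J$, the rectangle is therefore covered by cells $\{2\pi l\le\Theta\le2\pi(l+1)\}$ on which
\[
s'=(s_2,\Theta-2\pi l)\in[0,2\pi]^2
\]
are coordinates. On each cell $\partial s_1/\partial s'=o(1)$, and the Jacobian of $s\mapsto s'$ is constant up to a factor $1+o(1)$. By \eqref{derivs}, the states reached after one step satisfy \eqref{patch} as functions of $s'$. Hence the cells that contain a given interior point $s$ become, after one step, a patch at $\Phi_{s_1}(X^*)$.

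It follows that, for almost every $s$, the law of $(\theta_0,\dots,\theta_{M+1})$ on the cell containing $s$ converges to the law of $(s_1,U_1,\dots,U_{M+1})$. Integrate over $s$, and exhaust almost all of $[0,2\pi]$ by disjoint intervals $J$. This shows that $X^*$ is $(M+1)$-good.

It remains to decompose the initial law into patches. We may approximate its density in $L^1$ by a continuous one, and absorb the latter into the test function. So it suffices to treat Lebesgue measure on $\mathcal B\times\T$, where $\mathcal B\subset\{I>0\}$ is a compact box on which one partial derivative $\partial_j\omega(q+H_*p)$ does not vanish. Freeze every coordinate except $\theta_0$ and the $j$th component $q^j$ of $q_0$. The lift of $\theta_1$ given by \eqref{phase} has differential $(H/\delta)(\partial_j\omega\,dq^j+o(1))$. Cut along its level curves as before. On the resulting cells $p_0$ and $I_0$ are constant, and $\partial_sq_0=\mathcal O(\delta/H)=o(H^3)$. These cells are patches, and the same integration finishes the proof.
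\end{proof}

\begin{theorem}\label{thmFunnel}
Assume Condition \ref{cScalar}.
\begin{enumerate}
\item A Lipschitz solution of \eqref{incl} on $[0,T]$ with $I>0$ and $\cL\omega\neq0$ throughout is a limit curve along every sequence with $H\gg\epsilon^{1/8}$.
\item Assume also Condition \ref{cAnalytic}. A curve on $[0,T]$ with $I(0)>0$ is a limit curve along some sequence if and only if it is a Lipschitz solution of \eqref{incl}.
\end{enumerate}
\end{theorem}

\begin{proof}
A solution $X$ of \eqref{incl} satisfies $\dot I=I(\cL\omega/\omega)\,v(t)$ for a measurable $v$ with $|v|\le1$.

For part 1, approximate $v$ in $L^1$ by smooth functions with values in $(-1,1)$. The corresponding solutions converge uniformly to $X$, and they are limit curves by Lemma \ref{lSteer}. A diagonal argument finishes the proof.

In part 2, necessity is Lemma \ref{lLimit}. For sufficiency, fix $H$ and choose $\psi_k$ so that $\cos2\psi_k$ is the mean of $v$ on $[kH,(k+1)H]$. The recursion $X_{k+1}=\Phi_{\psi_k}(X_k)$, started at $X(0)$, has local error $\mathcal O(H^2)$ and so stays within $\mathcal O(H)$ of $X$. Take $Z_0$ uniformly distributed near the state $(X(0),\psi_0)$. By Lemma \ref{lIndep}, any given neighbourhood of $(X(0),\psi_0,\dots,\psi_N)$ contains $(X_0,\theta_0,\dots,\theta_N)$ with positive probability once $\epsilon$ is small. By continuity of \eqref{slow} at $\delta=0$, some numerical solution is then within $\mathcal O(H)$ of $X$. Now let $H\to0$.
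\end{proof}

\subsection{Random initial data}

In this subsection $Z_0$ has a fixed law with a density. We assume that the homogenized solution $\bar X$ started at $X_0$ almost surely exists on $[0,T]$. For the numerical solution started at a point $Z$, put
\[
Y_M(Z)=\sum_m\Big|\frac1M\sum_{j<M}m(z_j)\Big|,
\]
where the subscript of $z_j$ now counts steps.

\begin{lemma}\label{lBlock}
Assume Condition \ref{cAnalytic}. Suppose either that $\kappa\to0$ and $H/\delta\to\ell\in(0,\infty]$, or that $\kappa\to\infty$ and Condition \ref{cScalar} holds. Then for every ball $\mathcal B$,
\[
\lim_{M\to\infty}\ \limsup_{H,\epsilon\to0}\int_{\mathcal B}Y_M\,dZ=0 .
\]
\end{lemma}

\begin{proof}
If $\kappa\to\infty$, Lemma \ref{lIndep} shows that the upper limit is $\mathcal O(M^{-1/2})$.

Suppose that $\kappa\to0$. Fix $M$ and $m$, and write $\nu=\nu_m$. Starting from $(q_0,p_0)$, let
\[
\tilde q_{j+1}=\tilde q_j+H\tilde p_j,\qquad\tilde p_{j+1}=\tilde p_j+HF(\tilde q_{j+1},I_0).
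\]
For $j\le M$, Lemma \ref{lStep} gives in turn $I_j-I_0=\mathcal O(H)$, then $p_j-\tilde p_j=\mathcal O(H^2+\delta)$, and then $q_j-\tilde q_j=\mathcal O(H^3+H\delta)$. Multiplied by $H/\delta$, the last error is $\mathcal O(\kappa+H^2)$. So \eqref{mono} gives
\[
m(z_j)=m(z_0)\,e^{-i(H/\delta)\chi_j(Z)}+o(1),\qquad
\chi_j=\sum_{n=1}^j\nu(\tilde q_n)\longrightarrow j\,\nu(q_0)\ \text{ in }C^2(\mathcal B).
\]
If $\ell<\infty$, the block average converges to $m(z_0)M^{-1}\sum_{j<M}e^{-ij\ell\nu(q_0)}$. As $M\to\infty$, this tends boundedly to zero outside the null set $\{\ell\nu(q_0)\in2\pi\Z\}$.

If $\ell=\infty$, expand the squared modulus of the block average and integrate over $\mathcal B$. Cut off small neighbourhoods of $\partial\mathcal B$ and of the null set $\{\nabla\nu=0\}$. One integration by parts then shows that each off-diagonal term tends to zero. The diagonal terms contribute $\mathcal O(1/M)$.
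\end{proof}

\begin{theorem}\label{thmProb}
Assume Condition \ref{cAnalytic}. Then $\max_{k\le N}|X_k-\bar X(kH)|\to0$ in probability in each of the following cases:
\begin{enumerate}
\item $H=o(\epsilon^{1/8})$, for any $d_f$;
\item $H\gg\epsilon^{1/8}$, under Condition \ref{cScalar}.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow Anosov's method \cite{An}. By passing to subsequences, we may assume that $H/\delta$ has a limit in $[0,\infty]$. If it is zero, Theorem \ref{thmMatrix} applies. Otherwise Lemma \ref{lBlock} applies.

After conditioning on an event of probability close to $1$, the density of $Z_0$ is bounded by a constant $C_0$ and the homogenized orbits lie in a fixed bounded set. By Lemma \ref{lStep}, the density of every $Z_k$ is also bounded by $C_0$.

Let $\tau$ be the first $k\le N$ with $|X_k-\bar X(kH)|>1$, or $N$ if there is none. For $k\le\tau$, the state $Z_k$ lies in a fixed ball $\mathcal B$. Sum \eqref{dI} in blocks of $M$ steps. On a block, $\gamma_m$ varies by $\mathcal O(MH)$, so
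\[
\max_{k\le\tau}|I_k-I_0|\le CMH\sum_{0\le l\le N/M}\mathbf 1_{\mathcal B}(Z_{lM})\,Y_M(Z_{lM})+\mathcal O(MH+\delta).
\]
The expectation of the right-hand side is at most $CC_0T\int_{\mathcal B}Y_M\,dZ+o(1)$. By Lemma \ref{lBlock}, the left-hand side tends to zero in probability. Summing \eqref{dp} and using Gronwall's inequality, we get
\[
\max_{k\le\tau}|X_k-\bar X(kH)|\le C\Big(\max_{k\le\tau}|I_k-I_0|+H+\delta\Big).
\]
Hence $\tau=N$ with probability tending to $1$, and the theorem follows.
\end{proof}

\begin{theorem}\label{thmHalf}
Assume Conditions \ref{cScalar} and \ref{cAnalytic}. For fixed $H$ and $\epsilon\to0$, the numerical solution converges in law to the Markov chain
\[
X_{k+1}=\Phi_{U_k}(X_k),
\]
where $U_0=\theta_0$ and $U_1,U_2,\dots$ are as in Lemma \ref{lIndep}. As $H\to0$, the interpolated error $H^{-1/2}(q_k-\bar q(kH))$ of this chain converges in law in $C([0,T];\R^{d_s})$ to the solution of
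\begin{equation}\label{clt}
\ddot\eta=\partial_qF(\bar q,I_0)\,\eta-\frac{I_0}{\sqrt2}\,\nabla\omega(\bar q(t))
\int_0^t\frac{\cL\omega}{\omega}(\bar X(s))\,dW_s,\qquad\eta(0)=\dot\eta(0)=0 .
\end{equation}
Here $W$ is a Brownian motion independent of $Z_0$. Almost surely, $\eta$ is not identically zero.
\end{theorem}

\begin{proof}
The first statement follows from Lemma \ref{lIndep} and the continuity of \eqref{slow} at $\delta=0$.

For the second, condition on $Z_0$, put $E_k=X_k-\bar X(kH)$, and stop the chain when $|E_k|>1$. Let $\mathcal J(t)$ be the Jacobian of the vector field \eqref{hom} at $\bar X(t)$. Then $E_1=\mathcal O(H)$ and, for $k\ge1$,
\[
\Delta E_k=H\mathcal J(kH)E_k+(0,0,\Delta\Xi_k)+\mathcal O(H^2+H|E_k|^2),\qquad
\Delta\Xi_k=HI_k\frac{\cL\omega}{\omega}(X_k)\cos2U_k,
\]
with $\Xi_1=0$. The process $\Xi$ is a martingale with increments $\mathcal O(H)$. By the inequalities of Doob and Gronwall, $H^{-1/2}\max_k|E_k|$ is bounded in probability. So the stopping occurs with probability tending to zero, and the summed remainders are $\mathcal O(H)$ in probability.

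The martingale $H^{-1/2}\Xi$ has increments $\mathcal O(\sqrt H)$. Its predictable quadratic variation converges in probability to $\frac12I_0^2\int_0^t(\cL\omega/\omega)^2(\bar X(s))\,ds$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, it converges in law to the continuous Gaussian martingale with that variance. Passing to the limit in the linear recursion gives \eqref{clt}.

Finally, $B(X_0)\ne0$ almost surely. So the forcing in \eqref{clt} almost surely does not vanish identically.
\end{proof}

\begin{Remark}
By Remark \ref{remExact}, Theorem \ref{thmHalf} also describes the error with respect to the exact solution. Under its hypotheses, no bound $o(\sqrt H)$ on positions can hold uniformly in $\epsilon$, even in probability.
\end{Remark}

\section{Examples}

\subsection{The case of an exactly solvable numerical solution}\label{secCounter}

Take $d_s=d_f=1$, $V=-q^2/2$, and a smooth positive $K$ with $K(q)=q^2$ for $q\ge1/2$. Let
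\[
q_0=p_0=1,\qquad x_0=\sqrt{2\epsilon},\qquad y_0=0,\qquad H=1/n,\qquad\sqrt\epsilon=H^2/\pi .
\]
We claim that $q_k=1+kH$, $p_k=1$, $x_k=\pm x_0$ and $y_k=0$ for all $k$. Assume this at step $k$. The next rotation angle is $Hq_{k+1}/\delta=\pi(n+k+1)$, so $(x,y)$ changes at most by a sign. The mean of $x^2$ over the step is $\epsilon$, so the stiff force contributes $-Hq_{k+1}$ to $p$. The soft kick contributes $+Hq_{k+1}$. This proves the claim.

The initial action is $1$, so the homogenized equation is $\ddot q=q-1$. The exact solution therefore converges to $1+\sinh t$, while the numerical solution is $1+t$. At $t=1$ the error tends to $\sinh1-1\approx0.175$.

The hypotheses of \cite[Theorem 3.2]{TOM} hold here. Both solutions and their energies are bounded on $[0,1]$. On the exact solution, $x=\delta\sqrt{2I/q}\,\cos\theta$, with
\[
\dot I=I\,\frac pq\cos2\theta,\qquad\dot\theta=\frac q\delta-\frac p{2q}\sin2\theta .
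\]
Thus $\sqrt{2I/q}$ has a bounded derivative, $\delta\dot\theta=q+\mathcal O(\delta)$, and $\delta\ddot\theta=\mathcal O(1)$. This is the slow variation required in their Condition 3.2. The theorem is therefore false. By continuity, the failure persists when the exponentials are computed by their scaling and squaring scheme with enough squarings.

\begin{Remark}
The proof in \cite{TOM} propagates errors in a norm that gives the slow momentum the weight $\sqrt\epsilon$. In that norm the drift $q\mapsto q+Hp$ can amplify an error by a factor of order $H/\sqrt\epsilon$, whereas the argument needs a factor $1+CH$. The symplecticity of the method is not affected.
\end{Remark}

\subsection{The case of a linear frequency}

Keep $\omega(q)=q$ near $q=1$, and take $V=-\alpha q^2/2-\gamma q$. Then
\[
G=\alpha q+\gamma-I,\qquad A=\alpha p,\qquad B=-Ip/q .
\]
Consider a short orbit starting at $(q,p,I)=(1,1,1)$. By Theorem \ref{thmCritical}, its critical timestep is $\epsilon^{1/4}$ for $(\alpha,\gamma)=(\frac12,\frac12)$, $\epsilon^{1/6}$ for $(\frac12,\frac32)$, and $\epsilon^{1/8}$ for $(2,0)$. So all three exponents occur.

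\subsection{The case of the quartic test problem}

The first experiment of \cite{TOM}, taken from \cite{LL}, has $V=(q^2+x^2-1)^2$, $\omega=\sqrt{1+q^2}$, $q(0)=1.1$ and $x(0)=0.7\sqrt\epsilon$. With zero initial momenta, $I=0.245\sqrt{2.21}\approx0.364$. Put $P(q)=(q^2-1)^2+I\omega(q)$. We have $P(0.8)>P(1.1)$ and $P'(1.1)>0$, so the homogenized orbit stays in $0.8\le q\le1.1$. A computation gives
\[
A=-p\,\big(-\omega'''p^2+3\omega''P'+\omega'P''\big),\qquad B=-p\,I\omega'^3/\omega .
\]
On that interval
\[
\omega'''<0,\qquad 0<\omega''<0.48,\qquad 0.62<\omega'<1,\qquad P'>-1.16,\qquad P''>3.68 .
\]
The bracket in $A$ therefore exceeds $0.6$, while $I\omega'^3/\omega<0.37$. These strict inequalities persist near the orbit, so the orbit misses the closure of $\mathcal C$. Its critical timestep is thus $\epsilon^{1/8}$, for every $T$. The experiment uses $\epsilon=10^{-4}$ and $H=0.1=\epsilon^{1/4}$. This is consistent with the good results reported there.

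\section{Related work}

\paragraph{Stiff integration:}
The homogenized system goes back to \cite{RU,Ta}; see also \cite{Bo}. Step-size resonances of impulse methods are classical \cite{GSS}, and resonances of the present method were observed numerically in \cite{TOM}. Several other methods are designed for varying frequencies. Adiabatic integrators \cite{LJL} have second-order bounds for linear equations with time-dependent frequencies. The Hamilton--Jacobi schemes of \cite{LL,DLL} are symplectic, and \cite{DLL} treats one varying frequency in the range $\epsilon^{1/2}\ll H\ll\epsilon^{1/6}$ in our notation. Lubich and Weiss \cite{LW} show that the plain impulse method is unsatisfactory for solution-dependent frequencies. They prove that variants with a projection, which use micro-steps, preserve the actions with macro-steps that are not restricted by the stiffness. We know of no earlier counterexample to \cite[Theorem 3.2]{TOM}, and of no earlier description of the critical timesteps or limit curves of that method.

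\paragraph{Resonance and averaging:}
The closest earlier work on the mechanism is that of Neishtadt and Su \cite{NS}. They observe that discretizing a system with a fast phase creates resonances, and they compute the jump caused by passage through one of them. Capture into resonance is classically described by a forced pendulum equation \cite{NV}. Here the action reaches the frequency only through the acceleration, which raises the order of that equation to four and produces the three exponents. Averaging in fully coupled systems is known to hold in measure \cite{An} in situations where it fails pointwise; see \cite{BK} for examples of such failure. Case 1 of Lemma \ref{lSteer} is in the spirit of the anti-integrable limit of Aubry and Abramovici \cite{AA}. The patches of Lemma \ref{lIndep} are a two-dimensional variant of Dolgopyat's standard pairs \cite{Do}. Blumenthal, De Simoi and Zhang \cite{BDZ} use standard pairs to obtain a diffusion limit for a slow-fast standard map. When $H$ is comparable to $\epsilon^{1/8}$, \eqref{loop} is a four-dimensional relative of the standard map with a parameter of order one. Neither argument of Lemma \ref{lBlock} applies there, and convergence in probability remains open.

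\end{document}
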